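\documentclass{article}
\usepackage[margin=1.25in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[hidelinks]{hyperref}

\newtheorem{lemma}{Lemma}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{myassum}{Assumption}

\DeclareMathOperator{\tr}{tr}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Dc}{\mathcal{D}}
\newcommand{\Cc}{\mathcal{C}}
\newcommand{\Oc}{\mathcal{O}}
\newcommand{\Otilde}{\widetilde{\mathcal{O}}}
\newcommand{\Dts}{\Dc_t^{\mathrm{s}}}
\newcommand{\Dw}{\Dc^w}
\newcommand{\la}{\lambda}
\newcommand{\lamin}{\lambda_{\min}}
\newcommand{\eps}{\epsilon}

\title{An Elementary Regret Analysis of Linear Stochastic Bandits\\ Under Safety Constraints}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In a safe linear bandit, every action must obey a linear constraint that depends on the unknown parameter and whose value is never observed. Amani, Alizadeh and Thrampoulidis showed that their algorithm Safe-LUCB has regret $\Otilde(\sqrt T)$ when the safety gap is positive and known, and $\Otilde(T^{2/3})$ in general. We give one short proof of both results, with the same exploration lengths, the same failure probability and no larger constants. The matrix Chernoff inequality, and with it Lieb's concavity theorem, is replaced by a Taylor bound for the scalar exponential. The auxiliary sets and the case analysis are replaced by one fixed comparison action. The only theorem we import is the least-squares confidence bound on which the algorithm is built. We also correct the original statements in two boundary cases.
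\end{abstract}

\section{Introduction}

In a linear stochastic bandit, a learner repeatedly picks a vector $x$ and observes a noisy loss with mean $\mu^\dagger x$, where $\mu$ is unknown. The usual regret analysis compares each action played with the best action $x^*$. This comparison is available because the learner could always have played $x^*$.

A safety constraint that depends on $\mu$ takes this option away. The learner can play only those actions that the data certify as safe, and $x^*$ need not be one of them. Amani, Alizadeh and Thrampoulidis \cite{amani} introduced this problem and the two-phase algorithm Safe-LUCB. Their main result has two parts: regret $\Otilde(\sqrt T)$ when the constraint has a known positive slack $\Delta$ at $x^*$ \cite[Thm.~2]{amani}, and regret $\Otilde(T^{2/3})$ in general \cite[Thm.~3]{amani}.

In this paper, we obtain both parts from a single bound, Theorem \ref{thm:main}. We keep the plan of \cite{amani}, which is to bound the Gram matrix from below and then move $x^*$ towards the origin. We carry it out with fewer tools.
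\begin{itemize}
\item \emph{No matrix concentration theorem is invoked.} The analysis of the exploration phase in \cite{amani} cites the matrix Chernoff inequality of \cite{tropp}, which rests on Lieb's concavity theorem. We prove the required estimate directly, with the same constants, by summing one scalar inequality over two orthonormal bases.
\item \emph{There are no auxiliary sets and no cases.} The original proof builds an enlarged confidence region, a shrunk safe set and a random maximal scaling of $x^*$ at every round. It then treats $\Delta>0$ and $\Delta=0$ in separate lemmas. We use one deterministic multiple of $x^*$, given by the same formula for every $\Delta\ge0$.
\item \emph{Nothing is truncated.} After exploration the confidence widths are already small. Hence we need neither the clipping of the per-round terms nor the accompanying hypothesis $\beta_T>1$ of \cite[App.~B.2]{amani}.
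\end{itemize}
Section \ref{sec:algo} recalls the algorithm and Section \ref{sec:theory} states the results. The entire proof is in Appendices \ref{app:explore} and \ref{app:regret}. Appendix \ref{app:fix} explains the two corrections, which concern dimension one and a regularizer that grows with the horizon.

\medskip
\noindent{\bf Notation.} We write $x^\dagger$ for the transpose, $\|x\|_2$ for the Euclidean norm, $\|M\|$ for the spectral norm and $\|x\|_A=\sqrt{x^\dagger Ax}$. The semidefinite order is $\preceq$ and the least eigenvalue is $\lamin$. We put $a\vee b=\max\{a,b\}$ and $a_+=a\vee0$. The symbol $\Otilde$ hides logarithmic factors.

\subsection{Safe linear stochastic bandit problem}

\noindent{\bf Cost model.} At round $t$ the learner plays $x_t$ from a known set $\Dc_0\subset\R^d$ and sees $\ell_t=\mu^\dagger x_t+\eta_t$, where $\eta_t$ is noise.

\smallskip
\noindent{\bf Safety constraint.} A matrix $B\in\R^{d\times d}$ and a number $c>0$ are given. An action $x\in\Dc_0$ is \emph{safe} if $\mu^\dagger Bx\le c$. The losses $\ell_t$ are the only feedback.

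\smallskip
\noindent{\bf Regret.} Let $x^*$ minimize $\mu^\dagger x$ over the safe actions. The regret and the \emph{safety gap} are
\[
R_T=\sum_{t=1}^T r_t,\quad\text{where } r_t=\mu^\dagger x_t-\mu^\dagger x^*,\qquad\text{and}\qquad \Delta=c-\mu^\dagger Bx^*\ge0 .
\]

\noindent{\bf Goal.} With high probability, $x_1,\dots,x_T$ should all be safe and $R_T$ should be small.

\subsection{Related Works}

The analysis of optimistic algorithms by confidence ellipsoids and a determinant potential is due to \cite{dani,abbasi}, and we use it as \cite{amani} does. The idea of scaling $x^*$ into the estimated safe set is from \cite{amani}. The closest later analysis is \cite{sharp}, which extends the two-phase method to nonlinear rewards and general constraint sets by way of shrunk sets and their ``sharpness''. A different algorithm for the present problem is discussed in \cite{stagewise}. Another line of work \cite{safelts,pacchiano,directional} obtains regret $\Otilde(\sqrt T)$ with no safety gap. It assumes that the learner also receives noisy values of the constraint, so it does not cover the setting considered here.

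The trace exponential was introduced into matrix concentration by Ahlswede and Winter \cite{aw}, who control it with the Golden--Thompson inequality. Tropp \cite{tropp} uses Lieb's theorem instead. Our Lemma \ref{lem:trace} is a familiar consequence of Golden--Thompson, and we claim only its direct derivation. Most closely related to that derivation is the work of Mackey, Jordan, Chen, Farrell and Tropp \cite{mackey}, which also avoids both theorems. They lift a scalar mean value bound to traces through the generalized Klein inequality \cite[Lem.~3.4 and Prop.~3.5]{mackey}, and combine it with an exchangeable pair, its conditional variance and a differential inequality. We borrow the lifting device. Applied to a second-order Taylor bound, it gives a one-step recursion and makes the other ingredients unnecessary.

\section{The Safe-LUCB Algorithm}\label{sec:algo}

This section recalls the assumptions and the algorithm of \cite{amani}. The inputs are a regularizer $\la>0$, a confidence level $\delta$ and the length $T'$ of the first phase.

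\subsection{Model Assumptions}

\begin{myassum}[Subgaussian noise]\label{as:noise}
There is $R\ge0$ such that, for all $t\geq 1$ and $\theta\in\R$, we have $\E[e^{\theta\eta_t}\mid x_1,\dots,x_t,\eta_1,\dots,\eta_{t-1}]\le e^{\theta^2R^2/2}$.
\end{myassum}

\begin{myassum}[Boundedness]\label{as:bdd}
We have $\|\mu\|_2\le S$, and every $x\in\Dc_0$ satisfies $\|x\|_2\le L$ and $|\mu^\dagger x|\le1$.
\end{myassum}

\begin{myassum}[Non-empty safe set]\label{as:body}
The set $\Dc_0$ is compact and convex, and $0$ is an interior point.
\end{myassum}

\subsection{Pure exploration phase}

The actions $x_1,\dots,x_{T'}$ are drawn independently and uniformly from
\[
\Dw=\{x\in\Dc_0:\|Bx\|_2\le c/S\}.
\]
They are safe by the Cauchy--Schwarz inequality. Define
\[
\Sigma=\E[x_1x_1^\dagger],\qquad \la_-=\lamin(\Sigma)>0,\qquad t_\delta=\frac{8L^2}{\la_-}\log\frac d\delta .
\]
Our proofs apply equally to any other distribution on $\Dw$ with $\la_->0$.

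\subsection{Safe exploration-exploitation phase}

Let $A_t=\la I+\sum_{\tau<t}x_\tau x_\tau^\dagger$ and $\hat\mu_t=A_t^{-1}\sum_{\tau<t}\ell_\tau x_\tau$, and set
\begin{equation}\label{eq:beta}
\beta_t=R\sqrt{d\log\frac{1+(t-1)L^2/\la}{\delta}}+\sqrt\la\,S .
\end{equation}
The confidence region and the estimated safe set are
\[
\Cc_t=\{v\in\R^d:\|v-\hat\mu_t\|_{A_t}\le\beta_t\},\qquad
\Dts=\{x\in\Dc_0: v^\dagger Bx\le c\ \text{ for all }v\in\Cc_t\}.
\]
At each round $t>T'$, the algorithm finds a pair $(x_t,\tilde\mu_t)$ that minimizes $v^\dagger x$ over $(x,v)\in\Dts\times\Cc_t$, and plays $x_t$. The radius \eqref{eq:beta} comes from the following fact about least squares, which \cite{amani} also imports.

\begin{theorem}[{Confidence region, \cite[Thm.~2]{abbasi}}]\label{thm:conf}
Under Assumptions \ref{as:noise} and \ref{as:bdd}, for any $\delta\in(0,1)$, with probability at least $1-\delta$,
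\[
\|\hat\mu_t-\mu\|_{A_t}\le R\sqrt{\log\det(A_t/\la)+2\log(1/\delta)}+\sqrt\la\,S\qquad\text{for all }t\ge1 .
\]
\end{theorem}

Since $\det(A_t/\la)\le(1+(t-1)L^2/\la)^d$, the right side is at most $\beta_t$ when $d\ge2$. When $d=1$, the factor $d$ in \eqref{eq:beta} is to be read as $2$; the argument of \cite{amani} needs the same correction (Appendix \ref{app:fix}). Thus
\begin{equation}\label{eq:conf}
\Pr(\mu\in\Cc_t\text{ for all }t\ge1)\ge1-\delta .
\end{equation}
The proof of Theorem \ref{thm:main} uses nothing about the radii beyond \eqref{eq:conf} and $\beta_t\le\beta_T$ for $t\le T$.

\section{Regret Analysis of Safe-LUCB}\label{sec:theory}

The analysis involves two deterministic numbers,
\[
\rho=\la+\frac{\la_-T'}{2}\qquad\text{and}\qquad \eps=\frac{2\beta_T\|B\|L}{\sqrt\rho}.
\]
The first will bound the Gram matrix from below after exploration. The second will bound the remaining uncertainty about the constraint value at $x^*$.

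\subsection{The regret of safety}

Safety costs the learner only the amount by which the uncertainty $\eps$ exceeds the gap $\Delta$.

\begin{lemma}[One round]\label{lem:round}
Let Assumptions \ref{as:bdd} and \ref{as:body} hold and let $T'<t\le T$. If $\mu\in\Cc_t$ and $A_t\succeq\rho I$, then $x_t$ is safe and
\[
r_t\le2\beta_T\|x_t\|_{A_t^{-1}}+\frac{(\eps-\Delta)_+}{c}.
\]
\end{lemma}

The proof, in Appendix \ref{app:round}, compares $x_t$ with the fixed action $c\,x^*/(c+(\eps-\Delta)_+)$.

\subsection{Learning the safe set}

It remains to secure the hypothesis $A_t\succeq\rho I$. For this we follow the trace exponential of the Gram matrix, one exploration round at a time.

\begin{lemma}[One step]\label{lem:trace}
If $H$ and $Y$ are real symmetric matrices and $0\preceq Y\preceq\frac12I$, then
\[
\tr e^{-(H+Y)}\le\tr e^{-H}-\tfrac34\tr\big(Ye^{-H}\big).
\]
\end{lemma}

Taking expectations gives geometric decay, and Markov's inequality then yields the next lemma. Its statement is that of \cite[Lem.~1]{amani}. Both lemmas are proved from first principles in Appendix \ref{app:explore}.

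\begin{lemma}[Exploration]\label{lem:explore}
Let Assumptions \ref{as:bdd} and \ref{as:body} hold and let $\delta\in(0,1)$. If $T'\ge t_\delta$, then $A_{T'+1}\succeq\rho I$ with probability at least $1-\delta$.
\end{lemma}

\subsection{An upper bound for every safety gap}

\begin{theorem}[Unified bound]\label{thm:main}
Let Assumptions \ref{as:noise}--\ref{as:body} hold, and let $\delta\in(0,\frac12)$, $\la>0$ and $t_\delta\le T'\le T$. With probability at least $1-2\delta$, all actions of Safe-LUCB are safe and
\begin{equation}\label{eq:main}
R_T\le2T'+2\beta_T\sqrt{\frac43\,d\,(T-T')\log\Big(1+\frac{(T-T')L^2}{d\rho}\Big)}+(T-T')\,\frac{(\eps-\Delta)_+}{c}.
\end{equation}
\end{theorem}

The three terms pay for exploration, for estimating the loss and for safety, in that order. The last one vanishes once $\eps\le\Delta$, and it never exceeds $(T-T')\eps/c$. These two observations give the two theorems of \cite{amani}.

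\subsection{Problem dependent and general upper bounds}

To state the bounds in their original form, put
\[
\Lambda=\log\frac{2TL^2}{d(\la_-T'+2\la)}\quad\text{if }\la\le\frac{TL^2}{3d},
\qquad\qquad
\Lambda=\log\frac{2(TL^2+d\la)}{d(\la_-T'+2\la)}\quad\text{otherwise}.
\]

\begin{corollary}[{\cite[Thms.~2 and 3]{amani}}]\label{cor:orig}
In the setting of Theorem \ref{thm:main}, the following hold with probability at least $1-2\delta$.
\begin{enumerate}
\item[(i)] If $\Delta>0$ and $T'\ge T_\Delta:=\Big(\frac{8L^2\|B\|^2\beta_T^2}{\la_-\Delta^2}-\frac{2\la}{\la_-}\Big)\vee t_\delta$, then
\[
R_T\le2T'+2\beta_T\sqrt{2d(T-T')\Lambda}.
\]
For $T'=\lceil T_\Delta\rceil$ this is $\Oc(T^{1/2}\log T)$.
\item[(ii)] For every $\Delta\ge0$,
\[
R_T\le2T'+2\beta_T\sqrt{2d(T-T')\Lambda}+\frac{2\sqrt2\,\|B\|L\beta_T(T-T')}{c\sqrt{\la_-T'+2\la}}.
\]
For $T'=\lceil T_0\rceil$, where $T_0:=\Big(\frac{\|B\|L\beta_TT}{c\sqrt{2\la_-}}\Big)^{2/3}\vee t_\delta$, this is $\Oc(T^{2/3}\log T)$.
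\end{enumerate}
\end{corollary}

With the first value of $\Lambda$ these are exactly the bounds printed in \cite{amani}. That case includes every fixed $\la$ once $T$ is large. It also includes every $\la\le L^2$ at every admissible horizon, since $d\la_-\le L^2$ forces $T\ge t_\delta>3d$. In \cite{amani} the first value is printed for all $\la$, but in that generality the bounds are false (Appendix \ref{app:fix}). The second value is what the original argument gives once an omitted term is restored.

\section{Conclusions}

Both guarantees for Safe-LUCB follow from one inequality, in which the price of safety per round is $(\eps-\Delta)_+/c$. Beyond the least-squares confidence bound, the proof needs only elementary linear algebra, Taylor's formula and Markov's inequality. The argument concerns upper bounds for this algorithm, and it does not address whether another algorithm can improve on $T^{2/3}$ when $\Delta=0$.

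\appendix

\section{Proof of Lemmas \ref{lem:trace} and \ref{lem:explore}}\label{app:explore}

\begin{proof}[Proof of Lemma \ref{lem:trace}]
Let $a,b\in\R$ and $s=b-a$. Taylor's formula and convexity of the exponential give
\[
e^{-b}=(1-s)e^{-a}+s^2\int_0^1(1-\theta)\,e^{-(1-\theta)a-\theta b}\,d\theta
\le(1-s)e^{-a}+s^2\,\frac{2e^{-a}+e^{-b}}6 .
\]
Adding $s(e^{-a}-e^{-b})/12\ge0$ to the right side, we obtain
\begin{equation}\label{eq:scalar}
e^{-b}\le\Big(1-\frac34s\Big)e^{-a}+\Big(s^2-\frac s2\Big)\frac{2e^{-a}+e^{-b}}6 .
\end{equation}
Choose orthonormal eigenbases with $Hu_i=a_iu_i$ and $(H+Y)v_j=b_jv_j$. Put $s_{ij}=b_j-a_i$ and $p_{ij}=(u_i^\dagger v_j)^2$. Since $u_i^\dagger Yv_j=s_{ij}\,u_i^\dagger v_j$, Parseval's identity gives
\[
\sum_jp_{ij}s_{ij}^k=u_i^\dagger Y^ku_i\qquad\text{and}\qquad\sum_ip_{ij}s_{ij}^k=v_j^\dagger Y^kv_j\qquad\text{for }k=0,1,2 .
\]
Apply \eqref{eq:scalar} to $(a_i,b_j)$, multiply by $p_{ij}$ and sum over $i$ and $j$. The result is
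\[
\tr e^{-(H+Y)}\le\tr\Big[\big(I-\tfrac34Y\big)e^{-H}\Big]+\frac16\tr\Big[\big(Y^2-\tfrac12Y\big)\big(2e^{-H}+e^{-(H+Y)}\big)\Big].
\]
The last trace is at most zero, because $Y^2-\frac12Y\preceq0$ and the other factor is positive definite.
\end{proof}

\begin{proof}[Proof of Lemma \ref{lem:explore}]
Let $H_t=\frac1{2L^2}\sum_{\tau\le t}x_\tau x_\tau^\dagger$ and $N=\la_-T'/L^2$. For $t\le T'$, the increment $Y=x_tx_t^\dagger/(2L^2)$ is independent of $H_{t-1}$, and it satisfies $0\preceq Y\preceq\frac12I$ and $\E Y\succeq\frac{\la_-}{2L^2}I$. By Lemma \ref{lem:trace},
\[
\E\tr e^{-H_t}\le\Big(1-\frac{3\la_-}{8L^2}\Big)\E\tr e^{-H_{t-1}},\qquad\text{and so}\qquad\E\tr e^{-H_{T'}}\le d\,e^{-3N/8}.
\]
If $\lamin(A_{T'+1})<\rho$, then $\lamin(H_{T'})<N/4$ and hence $\tr e^{-H_{T'}}>e^{-N/4}$. By Markov's inequality this has probability at most $d\,e^{-N/8}$, which is at most $\delta$ when $T'\ge t_\delta$.
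\end{proof}

\section{Proof of Theorem \ref{thm:main} and Corollary \ref{cor:orig}}\label{app:regret}

Throughout, $n=T-T'$, $g=(\eps-\Delta)_+$ and $w_t=\|x_t\|_{A_t^{-1}}$.

\subsection{Bounding one round}\label{app:round}

\begin{proof}[Proof of Lemma \ref{lem:round}]
The action $x_t\in\Dts$ is safe because $\mu\in\Cc_t$. For every $v\in\Cc_t$ we have $\|v-\mu\|_{A_t}\le2\beta_T$, and therefore
\begin{equation}\label{eq:width}
|(v-\mu)^\dagger y|\le2\beta_T\|y\|_{A_t^{-1}}\qquad\text{for all }y\in\R^d .
\end{equation}
Taking $y=Bx^*$ and using $A_t\succeq\rho I$ gives $v^\dagger Bx^*\le c-\Delta+\eps\le c+g$. Hence the point $z=\frac c{c+g}x^*$, which lies in $\Dc_0$ by convexity, belongs to $\Dts$. By \eqref{eq:width} with $(v,y)=(\tilde\mu_t,x_t)$ and the minimality of $\tilde\mu_t^\dagger x_t$,
\[
\mu^\dagger x_t-2\beta_Tw_t\le\tilde\mu_t^\dagger x_t\le\mu^\dagger z=\mu^\dagger x^*-\frac g{c+g}\,\mu^\dagger x^*\le\mu^\dagger x^*+\frac gc .\qedhere
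\]
\end{proof}

\subsection{Completing the proof of Theorem \ref{thm:main}}

By \eqref{eq:conf} and Lemma \ref{lem:explore}, with probability at least $1-2\delta$ we have $\mu\in\Cc_t$ and $A_t\succeq A_{T'+1}\succeq\rho I$ for all $t>T'$. We work on this event. Each exploration round is safe and has regret at most $2$. Lemma \ref{lem:round} shows that the later rounds are safe too, and with the Cauchy--Schwarz inequality it gives
\begin{equation}\label{eq:sum}
R_T\le2T'+2\beta_T\Big(n\sum_{t=T'+1}^Tw_t^2\Big)^{1/2}+\frac{ng}c .
\end{equation}
The sum is bounded by the determinant argument of \cite{dani,abbasi}. Since $\rho\ge4L^2\log(d/\delta)>2L^2$, we have $w_t^2\le\frac12$, so $\log(1+w_t^2)\ge w_t^2-\frac12w_t^4\ge\frac34w_t^2$. Moreover $\det A_{t+1}=(1+w_t^2)\det A_t$. The positive definite matrix $M=A_{T'+1}^{-1/2}A_{T+1}A_{T'+1}^{-1/2}$ has trace at most $d+nL^2/\rho$. Thus, by the AM--GM inequality for its eigenvalues,
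\[
\frac34\sum_{t=T'+1}^Tw_t^2\le\sum_{t=T'+1}^T\log(1+w_t^2)=\log\det M\le d\log\Big(1+\frac{nL^2}{d\rho}\Big).
\]
Substituting in \eqref{eq:sum} proves \eqref{eq:main}.\qed

\subsection{Completing the proof of Corollary \ref{cor:orig}}

In (i), the condition $T'\ge T_\Delta$ gives $\eps\le\Delta$, so $g=0$. In (ii), we use $g\le\eps$, and $n\eps/c$ is the last term displayed there. It remains to show that
\[
\tfrac43\log(1+n/m)\le2\Lambda,\qquad\text{where }m=d\rho/L^2 .
\]
From $d\la_-\le\tr\Sigma\le L^2$ we get $m\le d\la/L^2+T'/2$. Hence $1+n/m\le(T+d\la/L^2)/m$, which settles the second value of $\Lambda$. If $\la\le TL^2/(3d)$, then $\Lambda=\log(T/m)$ and $T-m\ge\frac23T-\frac12T'\ge\frac23n$. Bernoulli's inequality now gives
\[
(T/m)^{3/2}\ge1+\frac32\cdot\frac{T-m}m\ge1+\frac nm ,
\]
as required.

For the rates, let $T\to\infty$ with the other parameters fixed. Then $\beta_T^2$, $\Lambda$ and $T_\Delta$ are $\Oc(\log T)$, which gives (i). For $T'=\lceil T_0\rceil$, the first and last terms in (ii) are $\Oc((\beta_TT)^{2/3})$ and the middle term is $\Oc(T^{1/2}\log T)$.\qed

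\section{On the two corrections}\label{app:fix}

Nothing in this appendix is used in the proofs above. It shows why some correction is needed in each of the two boundary cases.

\paragraph{Very large regularizers.} The estimate $\det A_{t+1}\le(tL^2/d)^d$ in \cite[App.~B.2]{amani} omits the regularizer and should read $\det A_{t+1}\le(\la+tL^2/d)^d$. Restoring it gives the second value of $\Lambda$. The printed logarithm is negative when $\rho>TL^2/d$, and the printed bounds can already fail when $\rho=TL^2/d$.

To see this, let $\Dc_0$ be the unit disc in $\R^2$, let $B=0$, $c=L=S=R=1$ and $\delta=0.1$, and let the noise be independent standard Gaussian. Take $T'=\lceil t_\delta\rceil$, $T>16T'^2$ and $\la=(T-\la_-T')/2$. Both printed bounds then assert that $R_T\le2T'$ with probability at least $0.8$. Consider the two parameters $\mu=\pm(1,0)^\dagger/(2\sqrt T)$. For any sequence of actions, the regrets under these two parameters add up to $\sqrt T>4T'$, so the two asserted events are disjoint. The two laws of the history have relative entropy at most $\frac12$, hence total variation distance at most $\frac12$ by Pinsker's inequality. The two probabilities therefore add up to at most $1.5$, and they cannot both be at least $0.8$.

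\paragraph{Dimension one.} Let $d=1$ and $\mu=0$, let the noise be independent $N(0,R^2)$ with $R>0$, and take $T'=\lceil t_\delta\rceil$ and $t=T'+1$. Given the exploration actions, $\sqrt{A_t}\,\hat\mu_t$ is centered Gaussian with variance $R^2(1-\la/A_t)$. As $\delta\to0$, this variance tends to $R^2$ in probability by Lemma \ref{lem:explore}. The uncorrected radius \eqref{eq:beta} satisfies $\beta_t^2=(1+o(1))R^2\log(1/\delta)$. Hence $\Pr(\mu\notin\Cc_t)=\delta^{1/2+o(1)}$, and \eqref{eq:conf}, on which \cite{amani} also relies, fails for small $\delta$. Replacing $d$ by $2$ in \eqref{eq:beta} restores it, by Theorem \ref{thm:conf}.

\end{document}
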